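# When Does an Input Filter Beat a Static Gain against Actuator Attacks?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stable linear plant can be protected from actuator attacks by filtering its commands, subject to a bound $\gamma\in(0,1)$ on the $H_\infty$ distortion. The simplest such filter is the static gain $1-\gamma$. We determine when dynamics do better, for commands bounded by a centered ball. The synthesis of Escudero, Murguia, Massioni and Zamaï never certifies an improvement: the static gain keeps the same plant ellipsoid invariant. For non-stealthy attacks and centered ellipsoidal safe sets, we then treat exact reachable sets. The static gain is optimal among linear time-invariant (LTI) filters if and only if a correlation function built from the worst attacks is positive definite, a condition independent of $\gamma$. For single-input single-output plants of relative degree at most two, this holds exactly when the impulse response keeps one sign. That equivalence fails at every higher relative degree, and it holds at all relative degrees once nonlinear filters are admitted.

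## I. INTRODUCTION

An adversary who controls the network of a plant can send any command that the actuators accept. One defense is to tighten the actuator bounds until no dangerous state is reachable [2]. Escudero, Murguia, Massioni and Zamaï [1] proposed a dynamic filter instead. Their matrix inequalities keep the state in a safe ellipsoid and bound the $H_\infty$ norm of the change made to the commands. Related ellipsoidal methods have since been used for secondary controllers [3] and for monitoring [4].

The motivation given in [1] is that dynamic filters are less conservative than static bounds. However, the two are not compared at equal distortion, and we know of no later work that does so. Neighboring problems point in both directions. Static state feedback suffices for ellipsoidal peak bounds [6], while exact peak-to-peak control can benefit from dynamics [7] and from nonlinearity [8]. Those results involve no distortion constraint.

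Here we decide, plant by plant, whether a filter of distortion $\gamma$ can outperform multiplication by $1-\gamma$. Commands lie in a centered ball. The last three results below concern non-stealthy attacks and centered safe sets.

- Every safety guarantee produced by the synthesis of [1] also holds for the static gain (Theorem 1). Sharing one Lyapunov function between two objectives is known to be conservative [5]. In this problem it removes the whole benefit of the dynamics.
- For exact reachable sets, a positive-definiteness condition is necessary and sufficient for the static gain to be optimal among LTI filters (Theorem 2).
- For single-input single-output (SISO) plants, a two-state filter beats the static gain if the dominant modes change sign, or if the impulse response changes sign and the relative degree is at most two. The number two is sharp (Theorem 3).
- For SISO plants, some causal filter beats the static gain if and only if the impulse response changes sign (Theorem 4).

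Section II states the problem and Section III introduces the correlation function. Section IV contains the theorems and their proofs. Section V gives examples, including the plant of [1].

***Notation:*** The Euclidean norm is $|\cdot|$, and $\|g\|_1=\int_0^\infty|g(t)|\,dt$. Convolution is written $*$, and $w^*$ is the conjugate transpose of $w$. Commands and impulse responses vanish at negative times. A set $N\subset\mathbb R_{\ge0}$ has density zero if $N\cap[0,T]$ has measure $o(T)$.

## II. PROBLEM FORMULATION

### A. System Dynamics

The plant is
$$\dot x_p=A_px_p+B_pu_p,\qquad x_p\in\mathbb R^{n_p},\quad u_p\in\mathbb R^m, \tag{1}$$
with $A_p$ Hurwitz. The commands $u_c$ received from the network take values in an ellipsoid $U$.

### B. Adversarial Capabilities

The adversary chooses any measurable command with values in $U$ and tries to drive $x_p$ out of a safe set $X_s$. As in [1], an attack is *stealthy* if $x_p$ stays in a normal operation set $X_n$. The non-stealthy case is $X_n=\mathbb R^{n_p}$.

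### C. Safety-Preserving Filters

A *filter* $F$ is a causal map from commands $u_c$ to plant inputs $u_p$. Throughout, $0<\gamma<1$.

**Definition 1 (Distortion).** A filter has distortion at most $\gamma$ if, for every command and every $T>0$,
$$\int_0^T|u_p-u_c|^2dt\le\gamma^2\int_0^T|u_c|^2dt .$$

An *LTI filter* has the form
$$\dot x_f=A_fx_f+B_fu_c,\qquad u_p=C_fx_f+D_fu_c, \tag{2}$$
with $A_f$ Hurwitz and of any order. Its distortion is $\|F-I\|_{H_\infty}$. The partial filtering of [1] is a special case of (2), in which some entries of $u_p-u_c$ are set to zero.

All results except Theorem 1 use the following setting.

**Assumption 1.** The set $U$ is the unit ball, attacks are non-stealthy, and initial states are zero. The safe set is $X_s=\{x_p:|Cx_p|\le1\}$, and $G(s)=C(sI-A_p)^{-1}B_p$ is not identically zero.

Any centered ball reduces to the unit ball by scaling. So does any centered ellipsoid, provided distortion is measured in the norm that it defines.

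**Definition 2 (Attack Radius).** Let $y=Cx_p$. The radius $\rho(F)$ is the supremum of $|y(t)|$ over all commands and all times. We write $\rho_0=\rho(I)$.

A filter enforces safety exactly when $\rho(F)\le1$. The *static gain* $(1-\gamma)I$ has distortion $\gamma$ and radius $(1-\gamma)\rho_0$. No constant matrix $D$ with $\|D-I\|\le\gamma$ does better, because $DU\supseteq(1-\gamma)U$.

We say that $F$ *beats the static gain* if it has distortion at most $\gamma$ and $\rho(F)<(1-\gamma)\rho_0$.

**Problem 1.** Characterize the plants for which the static gain can be beaten, and decide whether the synthesis of [1] can certify such an improvement.

## III. PRELIMINARY TOOL

For a unit vector $e$, put $g_e(t)=B_p^\top \exp(A_p^\top t)C^\top e\in\mathbb R^m$. Let $f$ be the impulse response of an LTI filter, with the feedthrough included as a point mass at zero. Maximizing $e^\top y$ over commands gives
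$$\rho(F)=\max_{|e|=1}\|f^\top*g_e\|_1. \tag{3}$$

The *worst directions* form the compact set $\mathcal M=\{e:|e|=1,\ \|g_e\|_1=\rho_0\}$. For $e\in\mathcal M$, the analytic function $g_e$ has isolated zeros, so $\sigma_e=g_e/|g_e|$ is defined almost everywhere. Read backwards in time, $\sigma_e$ is the worst attack on the unfiltered plant.

**Definition 3 (Attack Correlation).** For $e\in\mathcal M$ and $\tau\ge0$,
$$c_e(\tau)=\int_0^\infty\sigma_e(t+\tau)\,g_e(t)^\top dt .$$

This matrix function is bounded and continuous in $(e,\tau)$, by dominated convergence. Moreover, $c_{-e}=c_e$, and $c_e(0)$ is symmetric with trace $\rho_0$. For an LTI filter $Z$ with impulse response $z$, Fubini's theorem gives
$$\ell_e(Z):=\int_0^\infty\sigma_e^\top(z^\top*g_e)\,dt=\int_{[0,\infty)}\operatorname{tr}\big(z(d\tau)\,c_e(\tau)\big). \tag{4}$$
Testing against $\sigma_e$ is the usual alignment idea of peak-to-peak duality [7].

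We call a function $c$ on $[0,\infty)$ *positive definite* if
$$c(\tau)=\int_{\mathbb R}e^{-i\omega\tau}\,d\mu(\omega),\qquad\tau\ge0, \tag{5}$$
for a finite measure $\mu$ with positive semidefinite Hermitian values.

**Lemma 1.** Let $c:[0,\infty)\to\mathbb R^{m\times m}$ be bounded and continuous, with $c(0)$ symmetric. If $c$ is not positive definite, there is an LTI filter $Z_0$ with at most two states such that $Z_0(i\omega)+Z_0(i\omega)^*\succeq0$ for all $\omega$, and
$$\int_0^\infty\operatorname{tr}\big(z_0(\tau)c(\tau)\big)\,d\tau<0 .$$

*Proof:* For $a>0$, $\omega_0\in\mathbb R$ and $w\in\mathbb C^m$, let $z_0(\tau)=e^{-a\tau}\operatorname{Re}(ww^*e^{i\omega_0\tau})$. Its transfer matrix
$$Z_0(s)=\frac12\left(\frac{ww^*}{s+a-i\omega_0}+\frac{\bar ww^\top}{s+a+i\omega_0}\right)$$
has degree at most two and positive semidefinite Hermitian part on the imaginary axis. Extend $c$ by $c(-\tau)=c(\tau)^\top$. Then
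$$2\int_0^\infty\operatorname{tr}(z_0c)\,d\tau=\int_{\mathbb R}e^{i\omega_0\tau}e^{-a|\tau|}\,w^*c(\tau)w\,d\tau .$$

Suppose this is nonnegative for all $a,\omega_0,w$. Then $e^{-a|\tau|}w^*c(\tau)w$ is a positive definite function on $\mathbb R$, and so is its continuous limit as $a\to0$. Bochner's theorem [11, Ch. VI] represents this limit by a finite nonnegative measure. Polarization in $w$ gives (5), a contradiction. ∎

Let $\mathcal Z$ be the convex cone of LTI filters $Z$ for which $Z(i\omega)+Z(i\omega)^*\succeq\kappa I$ holds for some $\kappa>0$ and all $\omega$.

**Lemma 2.** If $Z\in\mathcal Z$ and $\ell_e(Z)<0$ for every $e\in\mathcal M$, then $F_\varepsilon=(1-\gamma)I+\varepsilon Z$ beats the static gain for all small $\varepsilon>0$.

*Proof:* On the imaginary axis, for small $\varepsilon$,
$$(F_\varepsilon-I)^*(F_\varepsilon-I)=\gamma^2I-\gamma\varepsilon(Z+Z^*)+\varepsilon^2Z^*Z\preceq\gamma^2I .$$

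Suppose that $\rho(F_\varepsilon)\ge(1-\gamma)\rho_0$ along a sequence $\varepsilon\to0$. Let $e_\varepsilon$ attain the maximum in (3), and put $h_\varepsilon=(1-\gamma)g_{e_\varepsilon}+\varepsilon z^\top*g_{e_\varepsilon}$. Then
$$(1-\gamma)\rho_0\le\|h_\varepsilon\|_1\le(1-\gamma)\rho_0+\varepsilon\int_0^\infty\frac{h_\varepsilon^\top}{|h_\varepsilon|}\,(z^\top*g_{e_\varepsilon})\,dt ,$$
so the last integral is nonnegative.

Along a subsequence, $e_\varepsilon\to e$ and $h_\varepsilon\to(1-\gamma)g_e$ pointwise and in $L^1$. Hence $e\in\mathcal M$, and $h_\varepsilon/|h_\varepsilon|\to\sigma_e$ almost everywhere. Dominated convergence gives $\ell_e(Z)\ge0$, a contradiction. ∎

## IV. SOLUTION TO PROBLEM 1

### A. Filters Certified by One Lyapunov Function

Let $\zeta=(x_p,x_f)$ and $V(\zeta)=\zeta^\top Q\zeta$ with $Q\succ0$. Write $\dot V$ for the derivative of $V$ along (1)–(2). The inequalities of [1, Theorem 1] imply, for one and the same $Q$,
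$$\dot V\le0\quad\text{whenever }V\ge1,\ x_p\in X_n,\ u_c\in U, \tag{6}$$
$$\dot V\le\kappa\big(\gamma^2|u_c|^2-|u_p-u_c|^2\big)\quad\text{for all }\zeta\text{ and all }u_c\in\mathbb R^m, \tag{7}$$
with $\kappa=1/\gamma$. These are the invariance and bounded-real conditions of that theorem. Safety is then inferred from $\mathcal E_p\subseteq X_s$, where $\mathcal E_p$ is the projection of $\{V\le1\}$ onto the plant states.

**Theorem 1.** Suppose a filter (2) satisfies (6) and (7) for some $Q\succ0$ and $\kappa>0$. Then no trajectory of (1) that starts in $\mathcal E_p$ and stays in $X_n$ can leave $\mathcal E_p$ under inputs with values in
$$U_\gamma=\{v:\ |v-u|>\gamma|u|\text{ for every }u\notin U\}.$$
If $U$ is a centered ball, then $(1-\gamma)U\subseteq U_\gamma$. In that case the static gain, applied to all channels, has the same safety guarantee and the same distortion bound as the filter.

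*Proof:* Partition $Q=\begin{bmatrix}Q_1&Q_2\\Q_2^\top&Q_3\end{bmatrix}$ and put $Q_p=Q_1-Q_2Q_3^{-1}Q_2^\top$, so that $\mathcal E_p=\{x_p^\top Q_px_p\le1\}$.

Fix $x_p\in X_n$ with $x_p^\top Q_px_p\ge1$, and fix $v\in U_\gamma$. Choose $x_f=-Q_3^{-1}Q_2^\top x_p$. Then $Q\zeta=(Q_px_p,0)$ and $V(\zeta)=x_p^\top Q_px_p\geq 1$.

Inequality (7) at $\zeta=0$ gives $\|D_f-I\|\le\gamma<1$, so $D_f$ is invertible. Hence some $u_c\in\mathbb R^m$ satisfies $C_fx_f+D_fu_c=v$. At this pair $(\zeta,u_c)$,
$$\dot V=2x_p^\top Q_p(A_px_p+B_pv). \tag{8}$$

If $u_c\in U$, then (8) is nonpositive by (6). If $u_c\notin U$, then $|v-u_c|>\gamma|u_c|$, and (8) is negative by (7). Thus $x_p^\top Q_px_p$ cannot increase while it is at least one and $x_p\in X_n$. This proves the first claim.

Finally, let $U$ be the centered ball of radius $r$. If $|v|\le(1-\gamma)r$ and $|u|>r$, then $|v-u|\ge|u|-(1-\gamma)r>\gamma|u|$. ∎

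**Remark 1.** The proof uses only (6) and (7). Raising the filter order, refining the S-procedure, or removing the linearization in [1] therefore cannot change the conclusion.

### B. Arbitrary LTI Filters

**Theorem 2.** Under Assumption 1, the following are equivalent.

(a) For some $\gamma\in(0,1)$, no LTI filter beats the static gain.

(b) For every $\gamma\in(0,1)$, no LTI filter beats the static gain.

(c) For some probability measure $\pi$ on $\mathcal M$, the function $c_\pi=\int c_e\,d\pi(e)$ is positive definite.

If $\mathcal M=\{\pm e\}$, as is the case when $y$ is scalar, then (c) says that $c_e$ is positive definite. If $c_e$ is not, then for every $\gamma$ a filter with at most two states beats the static gain.

*Proof:* Assume (c), and let $\|F-I\|_{H_\infty}\le\gamma$. The Hermitian part of $F(i\omega)$ is then at least $(1-\gamma)I$. By (3), (4) and (5),
$$\rho(F)\ge\int\ell_e(F)\,d\pi(e)=\operatorname{Re}\int\operatorname{tr}\big(F(i\omega)\,d\mu(\omega)\big)\ge(1-\gamma)\operatorname{tr}c_\pi(0)=(1-\gamma)\rho_0 .$$
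This proves (b), which implies (a).

Assume (a). The functions $e\mapsto\ell_e(Z)$, for $Z\in\mathcal Z$, form a convex cone of continuous functions on $\mathcal M$. By Lemma 2, it is disjoint from the open cone of strictly negative functions. The Hahn–Banach and Riesz theorems give a probability measure $\pi$ such that
$$\int\ell_e(Z)\,d\pi(e)\ge0\qquad\text{for all }Z\in\mathcal Z .$$
If $c_\pi$ were not positive definite, take $Z_0$ from Lemma 1. For small $\kappa>0$, the filter $Z_0+\kappa I\in\mathcal Z$ would violate this inequality. This proves (c).

For the last assertion, apply Lemma 1 to $c_e$ and Lemma 2 to $Z_0+\kappa I$ with $\kappa$ small. ∎

### C. Which Plants Pass the Test

Consider a SISO plant with impulse response $g$. Write $\sigma=\operatorname{sgn}g$, and let $c$ be the attack correlation. Keeping the rightmost poles of highest multiplicity gives
$$g(t)=t^de^{-at}\big(P(t)+o(1)\big)\qquad(t\to\infty). \tag{9}$$
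Here $P\not\equiv0$ is a finite sum of sinusoids, possibly with a constant term. We call $P$ the *dominant part*. If no rightmost pole is real, then $P$ has mean zero and therefore changes sign.

**Theorem 3.** Let the plant be SISO, let Assumption 1 hold, and fix any $\gamma\in(0,1)$.

(i) If $G$ has relative degree one or two, an LTI filter beats the static gain if and only if $g$ changes sign.

(ii) If $P$ changes sign, an LTI filter beats the static gain, whatever the relative degree.

(iii) For every $r\ge3$ there is $b_r>0$, independent of $\gamma$, with the following property. For $0<b<b_r$, the plant
$$G(s)=\frac{1-bs}{(s+1)^{r+1}} \tag{10}$$
has relative degree $r$ and a sign-changing impulse response, yet no LTI filter beats the static gain.

In (i) and (ii), two filter states suffice.

*Proof:* By Theorem 2, it is enough to decide in each case whether $c$ is positive definite.

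*(i)* If $g$ keeps one sign, then $c\equiv\|g\|_1$, which is positive definite.

Otherwise, let $0<t_1<t_2<\cdots$ be the sign changes of $g$, and let $\Delta_j=\pm2$ be the jump of $\sigma$ at $t_j$. Writing $\sigma(t+\tau)-\sigma(t)$ as a sum of jumps gives
$$c(\tau)=c(0)+\sum_j\Delta_j\int_{t_j-\tau}^{t_j}g(t)\,dt . \tag{11}$$
On $t>0$, the function $g$ agrees with an entire function of exponential type. By Jensen's formula it has $O(1+T)$ zeros in $[0,T]$. All derivatives of $g$ decay exponentially. Hence the series converges absolutely, and the sum over $j\ge2$ is smooth near $\tau=t_1$.

Since $g(t_j)=0$, formula (11) gives $c(0)-c(\tau)=O(\tau^2)$ as $\tau\to0$. Suppose (5) holds. Then $\int(1-\cos\omega\tau)\,d\mu=O(\tau^2)$, and Fatou's lemma gives $\int\omega^2d\mu<\infty$. Thus $c$ is of class $C^2$.

The term $j=1$ of (11) must then be $C^2$ near $\tau=t_1$. Its derivative is $\Delta_1g(t_1-\tau)$, which vanishes for $\tau>t_1$. This forces $g(0^+)=g'(0^+)=0$, so the relative degree is at least three, a contradiction.

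*(ii)* Put $\sigma_\infty=\operatorname{sgn}P$ on $\mathbb R$. Let $\mathcal P$ be the uniform closure of the translates of $P$. It is compact, and its members are nonzero analytic functions. By compactness, the measure of $\{t\in[0,1]:|\tilde P(t)|\le\varepsilon\}$ tends to zero with $\varepsilon$, uniformly over $\tilde P\in\mathcal P$. Together with (9), this shows that
$$\sigma=\sigma_\infty\ \text{ on }\mathbb R_{\geq0}\text{, outside a set of density zero.} \tag{12}$$
This fact holds whether or not $P$ changes sign.

Define
$$c_\infty(\tau)=\int_0^\infty\sigma_\infty(t+\tau)\,g(t)\,dt,\qquad\tau\in\mathbb R .$$
This is a continuous function of $P(\cdot+\tau)\in\mathcal P$, so it is uniformly almost periodic. By (12) and dominated convergence, $T^{-1}\int_0^T|c-c_\infty|\,d\tau\to0$.

Suppose (5) holds. The Fourier–Bohr coefficients of $c_\infty$ are then
$$\lim_{T\to\infty}\frac1T\int_0^Tc(\tau)e^{i\omega\tau}d\tau=\mu(\{\omega\}),$$
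which are real. Since $c_\infty$ is real, $c_\infty(\tau)$ and $c_\infty(-\tau)$ have the same coefficients. An almost periodic function is determined by its coefficients [11, Ch. VI], so $c_\infty$ is even.

Write $G=q/p$ with polynomials $p,q$. Let $\partial=d/d\tau$ and $\check\sigma(\tau)=\sigma_\infty(-\tau)$. Evenness says that $c_\infty=g*\check\sigma$, so $p(\partial)c_\infty=q(\partial)\check\sigma$ as distributions. Reflecting time gives $p(-\partial)c_\infty=q(-\partial)\sigma_\infty$. Eliminating $c_\infty$ and differentiating once, we obtain
$$p(\partial)q(-\partial)\,\sigma_\infty'=p(-\partial)q(\partial)\,\check\sigma' .$$

Both $\sigma_\infty'$ and $\check\sigma'$ are locally finite sums of point masses. At a sign change of $P$, let their masses be $\Delta\ne0$ and $\check\Delta$. The derivatives of a point mass are linearly independent, so
$$\Delta\,p(s)q(-s)=\check\Delta\,p(-s)q(s),\qquad\text{that is,}\qquad\Delta\,G(-s)=\check\Delta\,G(s).$$
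But $G(-s)$ has a pole in the right half-plane and $G(s)$ has none. This is a contradiction.

*(iii)* The impulse response of (10) is
$$g(t)=\frac{1+b}{r!}\,t^{r-1}(t-t_1)e^{-t},\qquad t_1=\frac{rb}{1+b}.$$
It is negative exactly on $(0,t_1)$, and $G(0)=1$. Therefore $c=1+c_1$, where $c_1(\tau)=2\int_0^{t_1-\tau}|g|\,dt$ for $\tau\le t_1$, and $c_1(\tau)=0$ afterwards.

It suffices to show that $c_1$ has a nonnegative cosine transform. After integrating by parts and setting $\tau=t_1x$, this becomes
$$\int_0^1x(1-x)^{r-1}e^{t_1x}\sin\omega x\,dx\ge0\qquad\text{for all }\omega>0. \tag{13}$$

Let $S_r(\omega)$ be this integral with $t_1=0$. Direct integration gives
$$S_3(\omega)=\frac{2(2+\cos\omega)}{\omega^4}\left(\omega-\frac{3\sin\omega}{2+\cos\omega}\right).$$
The bracket vanishes at zero and has derivative $(1-\cos\omega)^2/(2+\cos\omega)^2$, so $S_3>0$. This is the known positive definiteness of Wendland's function $(1-|x|)_+^3(1+3|x|)$ [10]. Also, $S_3(\omega)\sim\omega/30$ as $\omega\to0$, and $S_3(\omega)\ge(2\omega-6)/\omega^4$.

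For $r\ge4$, the beta integral gives $(1-x)^{r-1}=K_r\int_x^1(\lambda-x)^2(1-\lambda)^{r-4}d\lambda$ with $K_r>0$. Hence
$$S_r(\omega)=K_r\int_0^1\lambda^4(1-\lambda)^{r-4}S_3(\lambda\omega)\,d\lambda .$$
For every $r\ge3$ there is thus $\kappa_r>0$ with $S_r(\omega)\ge\kappa_r\min(\omega,\omega^{-3})$.

The integral in (13) differs from $S_r$ by the sine transform of
$$\psi(x)=x(1-x)^{r-1}(e^{t_1x}-1).$$
This function satisfies $\psi(0)=\psi(1)=\psi'(1)=0$, and its $C^3$ norm is $O(t_1)$. The bound $|\sin\omega x|\le\omega$ and three integrations by parts show that the difference is $O(t_1)\min(\omega,\omega^{-3})$, uniformly in $\omega$. So (13) holds for all small $b$. ∎

**Remark 2.** The fourth-order plant (10) with $r=3$ is a smallest exception. A plant of order at most three that is covered by neither (i) nor (ii) has three poles, no zeros, and a real rightmost pole. If all poles are real, $g$ is a multiple of a convolution of exponentials. Otherwise $g$ is a multiple of $e^{-at}\int_0^te^{-\beta x}\sin\omega x\,dx$ with $\beta\ge0$. In both cases $g$ keeps one sign.

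With several actuators, nonnegative impulse responses are no longer enough to make the static gain optimal.

**Proposition 1.** Under Assumption 1, suppose that $\mathcal M=\{\pm e\}$, that the entries of $g_e$ are nonnegative, and that $\sigma_e(t)$ converges as $t\to\infty$. The last condition holds if all poles are real. Then no LTI filter beats the static gain if and only if $\sigma_e$ is constant.

*Proof:* If $\sigma_e\equiv v$, then $c_e\equiv\rho_0vv^\top$ is positive definite.

Conversely, suppose $c_e$ is positive definite. Let $v=\lim\sigma_e(t)$ and $\theta=v^\top\sigma_e\in[0,1]$. The function $v^\top c_ev$ equals $\int|g_e|\theta^2dt$ at zero and tends to $\int|g_e|\theta\,dt$ at infinity. By (5) it is largest at zero, so $\theta\in\{0,1\}$ almost everywhere. Since $v^\top g_e$ is analytic and not identically zero, $\theta=1$ almost everywhere. ∎

### D. Nonlinear Filters

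The exceptions in Theorem 3(iii) disappear when linearity is dropped. The filter below passes slightly more than the static gain most of the time. It passes less when the command reverses after a long stretch near saturation.

**Theorem 4.** Let the plant be SISO, let Assumption 1 hold, and fix any $\gamma\in(0,1)$. Some causal filter beats the static gain if and only if $g$ changes sign.

*Proof:* Scale the output so that $\|g\|_1=1$.

First suppose that $g$ keeps one sign, say $g\ge0$. As usual for positive systems [9], a constant command is worst. For $u_c\equiv1$, the Cauchy–Schwarz inequality gives $\int_0^T|u_p-1|\,dt\le\gamma T$. Hence
$$\int_0^Ty\,dt\ge\int_0^T(g*u_c)\,dt-\gamma T=(1-\gamma)T-o(T),$$
and so $\rho(F)\ge1-\gamma$.

Now suppose that $g$ changes sign. If $P$ changes sign, Theorem 3(ii) applies. Otherwise we may assume $P\ge0$, replacing $g$ by $-g$ if needed. By (12), $\sigma=1$ outside a set of density zero.

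*Construction.* Choose a bounded interval $J$ on which $g<0$, and put
$$\nu=\int_J|g|\,dt,\qquad\delta=\nu/4,\qquad\eta=\delta/64 .$$
Take $L$ so large that $J\subset[0,L]$ and $\int_0^{2L}|\sigma-1|\,dt\le\eta L/2$. Let $\bar u(t)=L^{-1}\int_{t-L}^tu_c$ be the moving average of the command. Call $t$ a *reversal* if $|\bar u(t)|\ge1-\eta$ and $\bar u(t)u_c(t)<0$. The filter is
$$u_p(t)=\big(1-\gamma+\varepsilon k(t)\big)u_c(t),\qquad k(t)=\begin{cases}-1&\text{at reversals,}\\ \delta&\text{otherwise,}\end{cases} \tag{14}$$
with $\varepsilon>0$ chosen below.

*Distortion.* Fix $T$ and a block $[jL,(j+1)L]\cap[0,T]$. Suppose $\bar u\ge1-\eta$ somewhere in the block. Let $t^*$ be the last such time and put $W=[t^*-L,t^*]$.

All reversals in the block with $\bar u>0$ lie in $W$. Their measure is at most $\int_W(1-u_c)\,dt\le\eta L$. On the other hand, $\int_Wu_c^2\,dt\ge(1-\eta)^2L\ge L/4$. So these reversals carry energy at most $4\eta\int_Wu_c^2\,dt$.

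The same holds for the opposite sign, and almost every time lies in at most four such windows. The reversals in $[0,T]$ therefore carry at most a fraction $16\eta$ of $E=\int_0^Tu_c^2\,dt$. It follows that $\int_0^Tku_c^2\,dt\ge(\delta-32\eta)E=\delta E/2$. For $\varepsilon\le\gamma\delta$ we obtain
$$\int_0^T|u_p-u_c|^2dt=\int_0^T(\gamma-\varepsilon k)^2u_c^2\,dt\le(\gamma^2-\gamma\varepsilon\delta+\varepsilon^2)E\le\gamma^2E .$$

*Radius.* Fix a command and a time $T$. Put $\tilde u(t)=u_c(T-t)$ and $\tilde k(t)=k(T-t)$, and let
$$\xi=1-\int_0^\infty g\tilde u\,dt=\int_0^\infty|g|\,|\tilde u-\sigma|\,dt .$$
Then
$$y(T)=(1-\gamma)(1-\xi)+\varepsilon\int_0^\infty g\tilde k\tilde u\,dt .$$
Since $g\neq0$ almost everywhere and $|\tilde u-\sigma|\le2$, there is $\xi_0\in(0,\nu/4]$, independent of the command and of $T$, such that
$$\xi\le\xi_0\quad\Longrightarrow\quad\int_0^{2L}|\tilde u-\sigma|\,dt\le\eta L/2 .$$
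Set $\varepsilon=\min\{\gamma\delta,\ (1-\gamma)\xi_0/2\}$.

If $\xi>\xi_0$, then $y(T)\le(1-\gamma)(1-\xi_0)+\varepsilon\le(1-\gamma)(1-\xi_0/2)$.

If $\xi\le\xi_0$, then $\bar u(T-t)\ge1-\eta$ for all $t\in[0,L]$. Hence $\tilde k=-1$ on $J\cap\{\tilde u<0\}$. The integral of $|g|$ over this set is at least $\nu-\xi$. Therefore
$$\int_0^\infty g\tilde k\tilde u\,dt\le\int_0^\infty|g|\tilde k\,dt+\xi\le\delta-(\nu-\xi)+\xi\le-\nu/4,$$
and $y(T)\le1-\gamma-\varepsilon\nu/4$.

The filter (14) is odd, so the same bounds hold for $-y(T)$. Both bounds are uniform and strictly below $1-\gamma$. ∎

## V. EXAMPLE

### A. The Plant of [1]

The example of [1] is
$$\dot x_1=-10x_1+10(x_2+x_3),\qquad(\dot x_2,\dot x_3)=-150(x_2,x_3)+100u_p,$$
with $|u_c|\le2$, $C^\top C=\operatorname{diag}(0.001,0.0156,0.0156)$ and $\gamma=0.61$. By Theorem 1, any plant ellipsoid certified by the synthesis at this $\gamma$ is also invariant under the gain $0.39I$.

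The exact problem has the same answer. Without a filter, $|(x_2,x_3)|\le4/3$ and $|x_1|\le4\sqrt2/3$. The constant command $(\sqrt2,\sqrt2)$ approaches both bounds at once. Some worst direction therefore has constant $\sigma_e$, and by Theorem 2 no LTI filter beats the static gain.

These bounds also give $\rho_0\approx0.177$. With the printed data, this plant is safe even without a filter, and the opposite verdict in [1] comes from the outer ellipsoid used there.

### B. A Plant That Needs Dynamics

Let $\gamma=0.6$ and
$$G(s)=\frac{200(s+1/4)}{(s+1)(s+100)} .$$
The impulse response changes sign once, at $t=(\log133)/99$. Integration gives
$$\rho_0=\tfrac12+3\cdot133^{-1/99}\approx3.36 .$$
The static gain has radius about $1.34$ and is unsafe. By Theorem 1, no filter of any order can be certified safe against non-stealthy attacks through (6) and (7). Yet the one-state filter
$$F(s)=1-0.6\,\frac{s-1/4}{s+1/4}=\frac{0.4(s+1)}{s+1/4}$$
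has distortion exactly $0.6$ and gives $GF=80/(s+100)$. Its radius is $0.8$, so it enforces safety.

### C. Two Contrasts

For small $b>0$, a two-state filter beats the static gain on $(1-bs)/(s+1)^3$. After one more lag $1/(s+1)$ is appended, no LTI filter does, although the nonlinear filter (14) still does.

The static gain is optimal for each of $1/(s+1)$ and $1/(s+2)$ separately. By Proposition 1, it is not optimal for the two-input plant that adds their outputs.

## VI. CONCLUSION

For commands in a centered ball, centered ellipsoidal safe sets and non-stealthy attacks, the attack correlation decides whether LTI dynamics improve on a static gain, at all distortion levels at once. A synthesis that certifies safety and distortion with a single quadratic function cannot detect the improvement.

Two questions remain open. The first is the exact criterion when the stealth constraint is active, a case covered here only by Theorem 1. The second is the comparison with static matrices when the command ellipsoid is not a ball in the norm used to measure distortion.
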